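# A Sharp Discrepancy Threshold for Proving Robust Abstractions over Unbounded Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** One dynamical system is a $c$-abstraction of another if every trace of the second stays within distance $c$ of some trace of the first. Mitra proposed checking this up to a time bound, using numerical simulations and a discrepancy function that limits how fast trajectories separate. We determine when the time bound can be removed. We consider Lipschitz systems confined to compact convex sets. Termination is required only when the answer survives small disturbances, which may depend continuously on time and on the initial state.

Suppose that distances between trajectories of the abstract system grow by at most a factor $\kappa(t)$, where $\kappa\ge2$ is computable and nondecreasing. In every dimension $n\ge4$, robust abstraction over unbounded time can be decided from simulations if and only if $\int_0^\infty dt/\kappa(t)=\infty$. Thus growth of order $t\log t$ permits a decision procedure, while growth of order $t\log^2t$ rules out even a constant-factor approximation. The criterion extends to bounds that are concave in the initial distance. For explicitly given rational polynomial systems of a sufficiently large fixed dimension, the problem with $\kappa(t)=2(1+t)^p$ is decidable exactly when $p\le1$.

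## 1 Introduction

The controller of a vehicle or a power network is meant to run indefinitely, and an attack on it may take arbitrarily long to show. One way to bound the effect of an attack is to compare the attacked model $A_1$ with an ideal model $A_2$, using the one-sided Hausdorff distance between their sets of traces [11]. Mitra [18] calls $A_2$ a *$c$-abstraction* of $A_1$ when this distance is at most $c$.

That paper presents two procedures, both built from simulations and *discrepancy functions* [8]. The first compares two models up to a time bound, with termination guaranteed when the distance is below $c/2$ or above $2c$. The second over-approximates the unbounded-time reach set of one model. We ask whether abstraction itself can be decided over unbounded time.

**Role of the annotation.** Over bounded time, the choice of discrepancy function affects only the cost of verification. It fixes the mesh $\delta(\varepsilon,t)$ at which initial states are sampled in order to know all trajectories to precision $\varepsilon$ up to time $t$. Over unbounded time, it determines whether verification is possible. The dividing condition is

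$$\int_0^\infty\delta(\varepsilon,t)\,dt=\infty\quad\text{for every }\varepsilon>0.\tag{$\star$}$$

For the confined systems, discrepancy bounds and robust instances defined in Section 2, our contributions are:

(a) We give a sound procedure that terminates on every robust instance in which the annotation of $A_2$ satisfies $(\star)$. It works in all dimensions and needs no growth condition on $A_1$.

(b) For *every* discrepancy bound that violates $(\star)$, we show that no simulation-based procedure decides the robust instances in dimension four or more. This holds when $A_1$ is a single equilibrium, the whole state is observed, the robustness margin is known, and the gap $[c/2,2c]$ is widened by any constant factor.

(c) For polynomial systems of a large fixed dimension, we show that reading the equations does not help. Linear growth gives a decidable problem, and growth $(1+t)^p$ gives an undecidable one for every $p>1$.

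Robust *safety* on compact domains has no such threshold. It is decidable whatever the rate of separation [10, 1, 4, 24]. Recent work treats robust escape of a single point [19], the complexity of robust reachability [2], and complete proof systems for bounded-time robust safety [22]. On the negative side, undecidability is known for a fuzzy acceptance semantics of timed and hybrid automata [14] and for exact Lyapunov stability [16]. Basins of attraction can be robustly noncomputable on unbounded state spaces [13]. To our knowledge, no earlier work characterizes decidability by the growth of a discrepancy function.

Three earlier ideas are close to our lower bound. Franek and Krčál [9] derive undecidability of robust solvability of equations from homotopy theory. Ważewski's principle [27] uses a topological obstruction to produce a trajectory that never leaves a set. Summability of reciprocal derivative growth appears in the study of interval diffeomorphisms by Polterovich and Sodin [23].

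### 1.1 The Idea

During one time unit near time $t$, a disturbance of size about $\varepsilon$ can move an execution onto another whose initial state is $\delta(\varepsilon,t)$ away. If these distances have infinite sum, a small disturbance can merge all executions of $A_2$ into any chosen one. After a finite time, "some trace of $A_2$ is close" then becomes "every trace of $A_2$ is close", which is a safety property.

If the sum is finite, the annotation permits a motionless region to border a stable trap. With such traps, the homotopy class of the initial set survives all small disturbances, and abstraction encodes the word problem of a group.

## 2 Dynamical Systems

Norms are Euclidean, and $B_r$ is the closed ball of radius $r$ about the origin.

**Definition 1.** A *system* $A=\langle X,\Theta,f,g\rangle$ consists of a finite product $X\subset\mathbb R^n$ of such balls with rational radii, a nonempty compact initial set $\Theta\subseteq X$, and Lipschitz maps $f:X\to\mathbb R^n$ and $g:X\to\mathbb R^m$. The field $f$ points strictly inward on the boundary of each factor of $X$. Its flow is written $\Phi_t$.

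**Definition 2.** A *$\rho$-disturbance* is a continuous map $u:\Theta\times[0,\infty)\to\mathbb R^n$ with $|u|\le\rho$. The execution $\xi_\theta$ of the disturbed system $A^u$ solves
$$\dot\xi=f(\xi)+u(\theta,t),\qquad \xi(0)=\theta,$$
and its trace is $\nu_\theta=g\circ\xi_\theta$.

We always take $\rho$ small enough that $X$ remains invariant. Executions are continuous in $(\theta,t)$. Disturbances include all uniformly small Lipschitz perturbations of $f$. They are a continuous-time analogue of the continuous methods used in inverse shadowing [21].

**Trace metrics.** For $0<T\le\infty$ and systems with the same output dimension, put
$$d_T(A_1,A_2)=\sup_{\theta_1\in\Theta_1}\ \inf_{\theta_2\in\Theta_2}\ \sup_{0\le t<T}|\nu_{\theta_1}(t)-\nu_{\theta_2}(t)|.$$
For fixed $\theta_1$ and a fixed tolerance, the sets of $\theta_2$ that match up to time $T$ are compact and nested. Hence $d_\infty=\sup_{T<\infty}d_T$.

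**The decision problem.** An instance $(A_1,A_2,c)$ *holds with margin* $\rho>0$ if
$$d_\infty(A_1^{u_1},A_2^{u_2})\le c-\rho$$
for all $\rho$-disturbances $u_1,u_2$. It *fails* if $d_\infty(A_1,A_2)>c$. Failure occurs at a finite horizon, so it also survives small disturbances. An instance is *robust* if it fails or holds with some margin.

A *procedure* is a Turing machine that receives the sets $X_i$, a rational $c>0$, and a rational Lipschitz constant $L$ for all the maps. Oracles supply values of $f_i$ and $g_i$, and finite Hausdorff approximations of $\Theta_i$, to any requested precision. From these it can compute validated simulations from any state. It can therefore approximate $d_T$ for finite $T$, by simulating from fine covers of the initial sets.

### 2.1 Discrepancy Functions

The annotations of [8, 18] yield a bound on the distance between two trajectories. We work with that bound directly.

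**Definition 3.** A *discrepancy bound* is a computable function $\beta(r,t)$ on $[0,\infty)^2$ that is concave in $r$ and nondecreasing in $t$, with $\beta(0,t)=0$ and $\beta(r,0)\ge2r$. A system *admits* $\beta$ if
$$|\Phi_t(x)-\Phi_t(x')|\le\beta(|x-x'|,t)\qquad\text{for all }x,x'\in X,\ t\ge0.$$
The *mesh* $\delta(\varepsilon,t)$ is the unique $r$ with $\beta(r,t)=\varepsilon$.

Some slack at $t=0$ is needed for long-time growth to be meaningful. For instance, composing short time steps shows that the bound $(1+t^2)r$ forces the flow to be nonexpansive.

For $\beta(r,t)=\kappa(t)r$, condition $(\star)$ reads $\int_0^\infty dt/\kappa(t)=\infty$.

**Example.** Consider the oscillator on $B_2\subset\mathbb R^2$ whose amplitude and phase satisfy $\dot a=-\max(a-1,0)$ and $\dot\varphi=1+a^2$. Nearby trajectories drift out of phase. The system nevertheless admits $\beta(r,t)=(2+8t)r$, which satisfies $(\star)$.

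**Theorem 1.** *Fix a discrepancy bound $\beta$ and a dimension $n\ge4$. Consider the robust instances in which $A_2$ is $n$-dimensional and admits $\beta$. Some procedure decides all of them if and only if $\beta$ satisfies $(\star)$.*

The two directions are Theorems 2 and 3.

## 3 A Semi-decision Procedure for Unbounded Time

### 3.1 Description of the Algorithm

In this subsection $\Phi$ is the product flow on $X=X_1\times X_2$, and $\Theta=\Theta_1\times\Theta_2$. The function $\Delta(x_1,x_2)=|g_1(x_1)-g_2(x_2)|$ is $2L$-Lipschitz. Fix an integer $M\ge e^L+1$.

The subroutine $\mathit{Tail}(T,h)$ is the usual grid fixpoint for robust safety, started at time $T$.

1. Choose a finite $h$-net of rational points in $X$.
2. Mark every net point within $h$ of $\Phi_T(\Theta)$, and only points within $2h$ of it.
3. Draw an edge $p\to q$ whenever $|\Phi_1(p)-q|\le Mh$, and only if $|\Phi_1(p)-q|\le2Mh$. Let $S$ be the set of net points reachable from marked points.
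4. Approximate $\max\{\Delta(\Phi_s(p)):p\in S,\ 0\le s\le1\}$ within $h$, add $(2LM+1)h$, and return the result.

**Algorithm 1.** For $k=1,2,\dots$ and $T=1,\dots,k$, put $h=2^{-k}$ and compute a rational $d$ within $h$ of $d_T(A_1,A_2)$.

- If $d-h>c$, return COUNTEREX.
- If $d+h\le c$ and $\mathit{Tail}(T,h)\le c$, return $c$-ABSTRACTION.

The algorithm is told neither $\beta$ nor the margin.

### 3.2 Soundness and Termination

**Lemma 1 (splicing).** *Let $\xi,\xi'$ be trajectories in $X$ of an $L$-Lipschitz field $f$, with $|\xi-\xi'|\le\varepsilon$ on $[k,k+1]$. There is a curve $\eta$ in $X$ from $\xi(k)$ to $\xi'(k+1)$ that solves $\dot\eta=f(\eta)+u$ with $|u|\le(L+2)\varepsilon$. The function $u$ vanishes at both endpoints and is continuous in $t$, $\xi$ and $\xi'$.*

*Proof.* Let $\chi=3s^2-2s^3$ with $s=t-k$, and put $\eta=(1-\chi)\xi+\chi\xi'$. Then
$$u=\dot\chi\,(\xi'-\xi)+(1-\chi)\big(f(\xi)-f(\eta)\big)+\chi\big(f(\xi')-f(\eta)\big)$$
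has the stated properties. ∎

**Lemma 2 (merging).** *Suppose $A$ admits a bound satisfying $(\star)$, and let $\rho>0$. There is an integer $T$ with the following property. For each $\theta^*\in\Theta$, some $\rho$-disturbance that vanishes for $t\ge T$ brings every execution to $\Phi_T(\theta^*)$ at time $T$.*

*Proof.* Put $\varepsilon=\rho/(L+2)$. Since $\delta$ is nonincreasing in $t$, condition $(\star)$ gives a $T$ with $\sum_{k=1}^T\delta(\varepsilon,k)\ge\operatorname{diam}X$. Choose $0=s_0\le\dots\le s_T=1$ with $(s_k-s_{k-1})\operatorname{diam}X\le\delta(\varepsilon,k)$.

For $\theta\in\Theta$, let $\theta^{(k)}=\theta+s_k(\theta^*-\theta)\in X$. The trajectories from $\theta^{(k-1)}$ and $\theta^{(k)}$ are within $\varepsilon$ on $[k-1,k]$. Splice them on that interval, for $k=1,\dots,T$. The resulting disturbance is continuous in $(\theta,t)$. ∎

**Theorem 2.** *Algorithm 1 is sound on all instances. It terminates on every robust instance in which $A_2$ admits a bound satisfying $(\star)$.*

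*Proof.* We first prove soundness. Let $\theta\in\Theta$. By induction on $j\ge0$, the state $\Phi_{T+j}(\theta)$ is within $h$ of $S$. Indeed, if $|x-p|\le h$ and $q$ is a net point within $h$ of $\Phi_1(x)$, then $p\to q$ is an edge. It follows that
$$\Delta(\Phi_t(\theta))\le\mathit{Tail}(T,h)\qquad\text{for all }t\ge T.$$
If the algorithm accepts, each trace of $A_1$ has a match up to time $T$, and this inequality extends the match to all later times. If it rejects, then $d_\infty\ge d_T>c$.

A failing instance has $d_T>c$ for some integer $T$, so it is eventually rejected. Suppose instead that the instance holds with margin $\rho$, and take $T$ from Lemma 2 applied to $A_2$. Since $d_T\le c-\rho$, it suffices to prove $\mathit{Tail}(T,h)\le c-\rho+O(h)$ for small $h$. The implied constants below depend only on $L$ and $M$.

Let $p_0\to\dots\to p_j$ be a path with $p_0$ marked. Choose $(\theta_1,\theta_2)\in\Theta$ whose state at time $T$ is within $2h$ of $p_0$. Follow this trajectory until time $T$. On each interval $[T+i,T+i+1]$ with $i\le j$, splice onto the trajectory that is at $p_i$ at time $T+i$. We obtain a curve $(\eta_1,\eta_2)$ driven by a continuous input $(v_1(t),v_2(t))$ of size $O(h)$ that vanishes for $t\le T$. For $0\le s\le 1$, its value at time $T+j+s$ is within $O(h)$ of $\Phi_s(p_j)$.

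Disturb $A_1$ by $v_1$. Disturb $A_2$ by the merging disturbance for $\theta^*=\theta_2$, followed by $v_2$. For small $h$, both are $\rho$-disturbances. Now $\eta_1$ is an execution of the first system, and *every* execution of the second equals $\eta_2$ after time $T$. The margin therefore gives $\Delta(\eta_1(t),\eta_2(t))\le c-\rho$ for $t\ge T$. Hence $\Delta(\Phi_s(p_j))\le c-\rho+O(h)$. ∎

## 4 A Matching Lower Bound

The *rest model* has $X=B_1$, $\Theta=\{0\}$ and $\dot x=-x$. Under a $\rho$-disturbance it stays in $B_\rho$.

**Theorem 3.** *Let $\beta$ be a discrepancy bound that violates $(\star)$, let $n\ge4$, and let $\Gamma>1$. There are $c,\rho>0$ such that no procedure distinguishes instances that hold with margin $\rho$ from instances with $d_\infty>\Gamma c$. This is so even when $A_1$ is the rest model, both outputs are the identity, and $A_2$ is $n$-dimensional and admits $\beta$.*

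We use three known facts.

- There is a finitely presented torsion-free group $G$ with undecidable word problem [6]. The set of words $w\ne1$ in $G$ is then not computably enumerable.
- Every finitely presented group is the fundamental group of a compact connected polyhedron in $\mathbb R^4$ [7, 20]. We fix such a polyhedron $K\subset B_{1/2}$ for $G$, with rational vertices.
- Homotopic smooth embeddings of a circle in a smooth 4-manifold without boundary are related by a compactly supported diffeomorphism. This follows from Whitney's general position theorem and isotopy extension [15].

We first treat $n=4$ and $\beta(r,t)=\kappa(t)r$, where $\int_0^\infty dt/\kappa(t)\le Z$ for a rational $Z$. We may assume $Z$ is as small as we like. To arrange this, carry out the construction for $\kappa(t/a)$ with a small rational $a$, and then multiply the fields and the margin by $a$.

Fix an integer $R>\max(8,5\Gamma)$, and put $X=B_{R+1}$ and $c=5$. The *stretch* of a flow at a point is the local Lipschitz constant of its time-$t$ map there. Since $X$ is convex, a uniform bound on the stretch is a Lipschitz bound.

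### 4.1 Leaving Rest Slowly

Let $\mu_*$ be the measure $du/(Z\kappa(u))$ on $[0,\infty)$. Its mass is at most $1$. For a measure $\mu\ge\mu_*$ of mass $|\mu|\le3$, define
$$v(\tau)=\int\frac{1+u}{(1+u+\tau)^2}\,d\mu(u),\qquad \ell(\tau)=4-\int_0^\tau v.$$
Then $\ell$ decreases from $4$ to $4-|\mu|$, and
$$v\le3,\qquad 0\le-v'\le\frac{2v}{1+\tau},\qquad v(\tau)\le4v(2\tau).\tag{1}$$
For $\tau\ge1$, the integrand is at least $1/(18\tau)$ on $[\tau/2,\tau]$. This interval alone gives
$$v(\tau)\ge\frac1{36Z\kappa(\tau)}.\tag{2}$$

Define $F_\mu$ by
$$F_\mu(r)=0\ \ (r\le4-|\mu|),\qquad F_\mu(\ell(\tau))=v(\tau),\qquad F_\mu(r)=v(0)\min(1,R-r)\ \ (r\ge4).$$
By (1), $F_\mu'(\ell(\tau))\in[0,2/(1+\tau)]$, and $F_\mu$ is $3$-Lipschitz. Let $f_\mu(x)=F_\mu(|x|)\,x/|x|$. This field vanishes on $B_1$.

The field $f_{\mu_*}$ is computable. The tail beyond $u$ of the integral defining $v$ is at most $1/(1+u)$, so $v$ and $\ell$ are computable. Moreover $0\le F_{\mu_*}\le v(\tau)$ to the left of $\ell(\tau)$, and $v(\tau)\to0$.

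**Lemma 3.** *The flow of $\dot r=F_\mu(r)$ has stretch at most $8$, except possibly at points $\ell(\tau)$ and times $t>\max(1,\tau/2)$. There its stretch is at most $12/v(t)\le432Z\kappa(t)$.*

*Proof.* For $t\le1$ the stretch is at most $e^2<8$, because $F_\mu'\le2$. At $r(0)=\ell(\tau)$, the derivative of the flow is $F_\mu(r(t))/v(\tau)$. By (1), this is at most $4$ if $t\le\tau/2$, and at most $3/v(2t)\le12/v(t)$ otherwise. On $r\le4-|\mu|$ and on $r\ge4$ the flow is nonexpansive. ∎

The same bounds hold for $f_\mu$ in the radial direction. Tangential directions are stretched by $r(t)/r(0)\le R$.

### 4.2 The Obstacle

Join a point of $K$ of maximal norm to the unit sphere by a radial segment $I$, and put $K^+=K\cup I\cup\{|x|\ge1\}$. Collapsing the added part retracts $K^+$ onto $K$. Polyhedra are absolute neighborhood retracts, so this map extends to a continuous map $\operatorname{ret}:\mathcal N\to K$ on an open neighborhood $\mathcal N$ of $K^+$.

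Choose a rational polynomial $Q$ with $Q>5$ on $K^+\cap B_1$, with $Q<3$ on $B_1\setminus\mathcal N$, and with no critical point in the *collar*
$$C=\{x\in B_1:3\le Q(x)\le5\}.$$
To obtain $Q$, separate the two compact sets by a polynomial and rescale a short interval of regular values to $[3,5]$. Put
$$W=\mathbb R^4\setminus\{x\in B_1:Q\le5\},\qquad \Omega=\mathbb R^4\setminus\{x\in B_1:Q<4\}.$$
Then $W$ is open and disjoint from $C$, and $K^+\subset W\subset\Omega\subset\mathcal N$.

Let $\tilde F=F_{\mu_*}$ on $[3,4]$ and $\tilde F(r)=F_{\mu_*}(4)(5-r)$ on $[4,5]$. Define $f_C=\tilde F(Q)\nabla Q/|\nabla Q|^2$ on $C$, and $f_C=0$ elsewhere.

The flow of $\nabla Q/|\nabla Q|^2$ identifies $C$ with the product of a level set and $[3,5]$. In these coordinates $f_C$ moves only the last coordinate, and the proof of Lemma 3 applies to it. Since $f_C$ and $f_\mu$ have disjoint supports, there are constants $L_0$ and $C_0$, depending only on $Q$ and $R$, such that $f_C+f_\mu$ is $L_0$-Lipschitz and has stretch at most $C_0(1+Z\kappa(t))$.

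Put $t_1=(\ln2)/L_0$. For $t\le t_1$, the stretch is at most $2$. For $t\ge t_1$, monotonicity of $\kappa$ gives $Z\kappa(t)\ge t\ge t_1$. We take $Z$ so small that $C_0Z(1+1/t_1)\le1$. Then
$$f_C+f_\mu\ \text{ has stretch at most }\kappa(t),\quad\text{for every such }\mu.\tag{3}$$

Let $f_*=f_C+f_{\mu_*}$. Given a word $w$, compute a smooth embedded circle $\Theta_w$ in $W\cap\operatorname{int}B_1$ that is homotopic there to a loop of $K$ representing $w$. It can be found by searching for a close embedded approximation of that loop by a rational trigonometric polynomial.

**Lemma 4.** *There is a $\rho>0$ such that, for every $w\ne1$, the instance with $A_2=\langle X,\Theta_w,f_*,\mathrm{id}\rangle$ holds with margin $\rho$.*

*Proof.* The field $f_*$ points strictly into $X$, into $\Omega$, and into $\{|x|\ge4\}$. Choose $\rho\le1/3$ so that this remains true under $\rho$-disturbances.

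Suppose that, for some disturbance, every execution enters $\{|x|>4\}$. Each then stays there. By compactness, all of them are there at one common time. Applying $\operatorname{ret}$ to the executions gives a homotopy in $K$ from a loop representing $w$ to a constant loop, which is impossible.

Thus some execution stays in $B_4$ forever. Its distance from the disturbed rest model is at most $4+\rho\le5-\rho$. ∎

**Lemma 5.** *If $w=1$, then $f_*$ is a uniform limit of $L_0$-Lipschitz fields on $X$ that have stretch at most $\kappa(t)$ and send every point of $\Theta_w$ toward the sphere $|x|=R$.*

*Proof.* The circle $\Theta_w$ is null-homotopic in $W\cap\operatorname{int}B_2$, and it lies in the same component as the shell $\{1<|x|<2\}$. Hence there is a diffeomorphism $\Psi$, compactly supported in $W\cap\operatorname{int}B_2$, with
$$\Theta_w\subset\Psi(\{1<|x|<2\}).$$
We have no bound on the distortion $\Lambda=\operatorname{Lip}(\Psi)\operatorname{Lip}(\Psi^{-1})$. We choose a measure that absorbs it.

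For $U\ge1$, let $\mu_U$ be the sum of $\mu_*$, a unit mass at $U$, and $\lambda_U\,\mu_*|_{[U,\infty)}$, where $\lambda_U$ makes the total mass $3$. Then $\lambda_U\to\infty$. Write $v_U,\ell_U$ and $v_*,\ell_*$ for the functions associated with $\mu_U$ and $\mu_*$, and put
$$f^U=f_C+\Psi_*f_{\mu_U}.$$
The second summand is supported in $W$, away from $C$. Since $F_{\mu_U}>0$ on $(1,R)$, every trajectory from $\Theta_w$ tends to radius $R$.

*Convergence.* We have $0\le v_U-v_*\le3/U$, so $\ell_U\to\ell_*$ on bounded intervals. The functions $F_{\mu_U}$ are uniformly Lipschitz, and are nonnegative and nondecreasing on $[0,4]$. Since $v_*(\tau)\to0$, it follows that $F_{\mu_U}\to F_{\mu_*}$ uniformly on $[0,R+1]$.

Also $4-\ell_U(\tau)\le1+3\tau/U$, so
$$\ell_U(\tau)\le\tfrac52\ \Rightarrow\ \tau\ge U/6,\qquad \ell_U(\tau)\le2\ \Rightarrow\ \tau\ge U/3.\tag{4}$$
By (1) and (4), both the size and the Lipschitz constant of $f_{\mu_U}$ on $B_{5/2}$ tend to zero. The same holds for $\Psi_*f_{\mu_U}$. Therefore $f^U\to f_*$ uniformly, and $f^U$ is $L_0$-Lipschitz for large $U$.

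*Stretch.* Put $\sigma_U=\inf_{t\ge U/6}v_U(t)\kappa(t)$. For $t\ge2U$, the proof of (2) gives $v_U(t)\kappa(t)\ge\lambda_U/(36Z)$. For $U/6\le t\le2U$, the unit mass gives $v_U(t)\kappa(t)\ge\kappa(U/6)/(16U)$. Since $1/\kappa$ is monotone and integrable, $\kappa(t)/t\to\infty$. Hence $\sigma_U\to\infty$.

Near points of $C$, and near points with $|x|\ge2$, the flow is that of $f_C+f_{\mu_U}$, so (3) applies. Near any other point, the flow is conjugate by $\Psi$ to the flow of $f_{\mu_U}$ started in $\operatorname{int}B_2$. By Lemma 3 and (4), its stretch is at most
$$\Lambda\big(R+12\kappa(t)/\sigma_U\big).$$
Fix $t_2$ with $\kappa(t_2)\ge2\Lambda R$. Once $\sigma_U\ge24\Lambda$, this bound is at most $\kappa(t)$ for all $t\ge t_2$.

For $t\le t_2$ and large $U$, these trajectories stay in $B_{5/2}$. There the Lipschitz constant of $\Psi_*f_{\mu_U}$ tends to zero, so their stretch is at most $2\le\kappa(t)$. ∎

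*Proof of Theorem 3.* Suppose a distinguishing procedure exists. For each word $w$, run it on $f_*$ and $\Theta_w$, answering its queries computably with at most half the permitted error.

If $w\ne1$, it accepts, by Lemma 4. If $w=1$, it cannot accept. An accepting run makes finitely many queries, and the answers are also valid for some field supplied by Lemma 5. That field has $d_\infty\ge R>\Gamma c$. We could therefore enumerate the words $w\ne1$, a contradiction.

For $n>4$, append a copy of the rest model in the remaining coordinates. The bound in Lemma 4 becomes $4+2\rho\le5-\rho$.

For general $\beta$, choose a rational $\varepsilon>0$ with $\int_0^\infty\delta(\varepsilon,t)\,dt<\infty$, and put $\kappa(t)=\varepsilon/\delta(\varepsilon,t)$. This function is computable, nondecreasing and at least $2$. Concavity gives $\beta(r,t)\ge\min(\varepsilon,\kappa(t)r)$. Carry out the construction for $\kappa$, and rescale $A_2$, $c$ and $\rho$ in space so that $\operatorname{diam}X\le\varepsilon$. All the resulting systems admit $\beta$. ∎

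## 5 Polynomial Systems

Theorem 3 uses the fact that a procedure sees the vector field only to finite precision. We now give the procedure the exact equations.

**Theorem 4.** *There is a dimension $n_0$ with the following property. For every $p>1$ and $\Gamma>1$, one can compute from a word $w$ a rational $\rho>0$ and a system $A_2$ in $\mathbb R^{n_0}$. The system has a rational polynomial field, identity output and a semialgebraic initial set, and it admits $\beta(r,t)=2(1+t)^pr$. With $A_1$ the rest model and $c=8$:*

1. *if $w\ne1$, the instance holds with margin $\rho$;*
2. *if $w=1$, then $d_\infty>\Gamma c$.*

Together with Theorem 2, this shows that robust instances of this form are decidable exactly when $p\le1$.

### 5.1 A Test and a Search

Let $\mathbb T=S^1\times S^1\subset\mathbb R^4$, and fix a closed semialgebraic disc $\Sigma\subset\mathbb T$. From $w$, construct a continuous semialgebraic map $h:\mathbb T\to B_{1/2}$ whose restriction to $\partial\Sigma$ is a loop in $K$ representing $w$. Put
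$$E=\{(\theta,h(\theta)):\theta\in\mathbb T\setminus\operatorname{int}\Sigma\}\ \cup\ (\Sigma\times K)\ \subset\mathbb R^8.$$

**Lemma 6.** *If $w=1$, then $E$ contains the graph of a continuous map $\mathbb T\to B_{1/2}$. If $w\ne1$, no continuous map $\mathbb T\to E$ has first component homotopic to the identity.*

*Proof.* If $w=1$, extend $h|_{\partial\Sigma}$ over $\Sigma$ inside $K$.

If $w\ne1$, then $w$ has infinite order. By van Kampen's theorem, $\pi_1(E)$ is the amalgam of $G$ and the free group on $a,b$ along $w=[a,b]$. The homomorphism to $\pi_1(\mathbb T)$ kills $G$. A map of the stated kind would therefore give a subgroup $\mathbb Z^2\subset\pi_1(E)$ that meets every conjugate of $G$ trivially.

A subgroup of an amalgam that meets all conjugates of the amalgamated subgroup trivially is a free product of a free group and subgroups of conjugates of the factors [26, §I.5.5]. Our subgroup would thus be free, and $\mathbb Z^2$ is not. ∎

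Compute a rational $\eta\in(0,1)$ such that the $3\eta$-neighborhood of $E$ retracts onto $E$ by a map that moves points less than $1/2$. A semialgebraic such retraction exists, and one can be found by enumeration and Tarski's decision procedure.

Write $z=(z_1,\dots,z_8)$, where $z_1,\dots,z_7\in\mathbb R^2$ and $z_8$ has a fixed dimension. Let $\theta=(z_1,z_2)$, let $x\in\mathbb R^4$ list the second coordinates of $z_3,\dots,z_6$, and put $D(z)=\operatorname{dist}((\theta,x),E)$. The next lemma is proved in the Appendix.

**Lemma 7.** *From $w$ one can compute a rational polynomial field $V$ tangent to the product of the eight unit spheres, a rational point $z^0$ in the product of the last six, and a rational polynomial $q\ge0$. If $w=1$, every trajectory of $V$ from $\mathbb T\times\{z^0\}$ has two properties: $q>5$ at all large times, and $D<\eta$ from the first time that $q\ge1/2$ onward.*

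### 5.2 The System

Fix an odd $N\ge3$ with $1+2/N<p$. Put $\bar V_j=|z_j|^2V_j-(z_j\cdot V_j)z_j$. This vector is orthogonal to $z_j$, and it equals $V_j$ on the product of unit spheres. Consider
$$\begin{aligned}
\dot z_j&=|z_j|^{2N}(1-|z_j|^2)z_j+\epsilon\lambda^{2N}\bar V_j(z), &\qquad \dot\lambda&=-\lambda^{2N+1},\\
\dot r&=(1-r)\big(r^{N+1}+\lambda^{2N+2}q(z)\big), & \dot y&=-y+\psi(r,z).
\end{aligned}\tag{5}$$
The variable $\lambda$ slows the search. The variable $r$ triggers a test at most once, and $y$ displays the result.

Initially $z\in\mathbb T\times\{z^0\}$ and $(\lambda,r,y)=(1,-1,0)$. The set $X$ is given by $|z_j|,|\lambda|,|r|\le2$ and $|y|\le Y$, where $Y\ge1+\max|\psi|$. The rational $\epsilon\in(0,1]$ is chosen in Lemma 9, independently of $\psi$.

Put $\rho=4^{-N-3}$. Under any $\rho$-disturbance, $X$ and the conditions $|z_j|\ge1/2$ are invariant, and $\dot r\ge\rho$ whenever $1/4\le r\le3/4$. Choose a positive rational $\zeta<1/8$ so small that $z$ moves less than $\eta$ in time $2\zeta/\rho$, even when disturbed.

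By effective Weierstrass approximation, choose a rational polynomial $\psi$, nonnegative on the domain, with two properties:

- $\psi\le1$ unless $|r-\frac12|<2\zeta$ and $D<2\eta$.
- Where $|r-\frac12|\le\zeta$ and $D\le\eta$, the value of $\psi$ is large enough to raise $y$ from $0$ to above $8\Gamma$ in time $2\zeta/\max_X|\dot r|$.

**Lemma 8.** *System (5) satisfies conclusions 1 and 2 of Theorem 4.*

*Proof.* Let $w\ne1$ and fix a $\rho$-disturbance. Suppose every execution visits $\{\psi>1\}$. Each then crosses $r=1/2$ exactly once and transversally, so the crossing time is continuous in the initial state. The crossing occurs within time $2\zeta/\rho$ of the visit, so $D<3\eta$ at the crossing.

Retracting $(\theta,x)$ at the crossing gives a continuous map $\mathbb T\to E$. Neither $z_1$ nor $z_2$ vanishes along an execution, or along the straight segment to the retracted point. The first component of this map is therefore homotopic to the identity, contrary to Lemma 6.

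Hence some execution has $\psi\le1$ forever. Along it $|y|\le2$, and the state has norm at most $\sqrt{44}<7$. This gives conclusion 1.

Now let $w=1$, with no disturbance, and put $\tau=-\ln\lambda$. Then $\dot\tau=\lambda^{2N}$ and $\tau\to\infty$, and $z$ follows $V$ with time parameter $\epsilon\tau$. The ratio $\tilde r=r/\lambda^2$ starts at $-1$ and satisfies
$$\frac{d\tilde r}{d\tau}=(1-r)(\tilde r^{N+1}+q)+2\tilde r.$$
While $q<1/2$, the right side at $\tilde r=-1/2$ is at most $\frac32(\frac1{16}+\frac12)-1<0$. Thus $r$ stays negative until $q$ reaches $1/2$, after which $D<\eta$ holds forever.

When $q>5$ and $\tilde r\le0$, the right side is at least $\tilde r^{N+1}+2\tilde r+5\ge1$. So $r$ eventually becomes positive, and it then tends to $1$. During its passage through $[\frac12-\zeta,\frac12+\zeta]$, the variable $y$ exceeds $8\Gamma$. This happens for every initial state, and compactness gives conclusion 2. ∎

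### 5.3 The Discrepancy Bound

**Lemma 9.** *One can compute $\epsilon$ and $C_1$ such that the time-$t$ map of (5) is $C_1(1+t)^{1+2/N}$-Lipschitz on all of $X$.*

*Proof.* Write $\langle t\rangle=1+t$ and $\gamma=1/(2N)$. The symbol $\lesssim$ hides computable constants that are independent of $t$, of $\epsilon\le1$, and of the initial state. Hats denote a solution of the variational equation with initial norm $1$. By continuity, we may assume that every $z_j(0)\ne0$. The equation for $\lambda$ gives $\lambda^{2N}\lesssim1/\langle t\rangle$ and $|\hat\lambda|\le1$.

*Radii.* Each $a_j=|z_j|$ solves $\dot a=F(a)$, where $F(a)=a^{2N+1}(1-a^2)$. We claim that
$$\frac{a(t)}{a(0)}\lesssim\langle t\rangle^\gamma,\qquad |\hat a(t)|+\int_0^t|\hat a|\lesssim\langle t\rangle^{1+\gamma}.\tag{6}$$
Away from the stable equilibrium $a=1$, we have $\hat a(t)=\hat a(0)F(a(t))/F(a(0))$. If $a(0)\ge1/2$ or $a(t)\le2a(0)$, then $a/a(0)$ and $|\hat a|$ are $\lesssim1$ on $[0,t]$. Otherwise $a$ has doubled by time $t$, which forces $a(0)\gtrsim\langle t\rangle^{-\gamma}$ and $F(a(0))\gtrsim\langle t\rangle^{-1-\gamma}$. In that case $F(a(t))\le1$ and $\int_0^tF(a)=a(t)-a(0)\le1$. This proves (6).

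Put $b=\sum_j|\hat a_j|$. Integration by parts gives $\int_0^tb(s)\langle s\rangle^{-1}ds\lesssim\langle t\rangle^\gamma$.

*Directions.* The unit vector $e_j=z_j/a_j$ solves
$$\dot e_j=\epsilon\lambda^{2N}a_j\big(V_j-(e_j\cdot V_j)e_j\big).$$
Fix $t$, let $m_j=\max_{[0,t]}a_j$, and put $J(s)=\sum_jm_j|\hat e_j(s)|$. Then $|\hat z|\le J+b$ on $[0,t]$, and $J(0)\lesssim\langle t\rangle^\gamma$ by (6). Differentiating the equation for $e_j$ gives, almost everywhere,
$$\dot J\le C_2\,\epsilon\,\frac{J+b}{\langle s\rangle}+C_2\langle s\rangle^{\gamma-1},$$
where $C_2$ is computable from $N$ and $V$. Choose $\epsilon\le\gamma/C_2$. Gronwall's inequality yields $J(t)\lesssim\langle t\rangle^{2\gamma}$. Since $t$ was arbitrary,
$$|\hat z(t)|\lesssim\langle t\rangle^{1+\gamma},\qquad \int_0^t\frac{1+|\hat z(s)|}{\langle s\rangle}\,ds\lesssim\langle t\rangle^{2\gamma}.\tag{7}$$

*Trigger.* We have $\dot{\hat r}=\alpha\hat r+\phi$, where $|\phi(s)|\lesssim(1+|\hat z(s)|)/\langle s\rangle$. Since $q\ge0$ and $N$ is odd,
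$$\alpha\le(N+1)r^N(1-r).$$
Thus $\alpha$ can be positive only when $0<r<1$. In that range $r$ is increasing and $\alpha\le(N+1)\dot r/r$.

On $[0,t]$, use the bound $\alpha\le(N+1)/\langle t\rangle$ while $r\le\langle t\rangle^{-1/N}$, and the bound $\alpha\le(N+1)\dot r/r$ afterward. This gives
$$\exp\int_0^t\max(\alpha,0)\ \lesssim\ \langle t\rangle^{1+1/N}.$$
With (7), variation of constants yields $|\hat r(t)|\lesssim\langle t\rangle^{1+2/N}$.

Finally, the equation for $y$ gives $|\hat y(t)|\lesssim1+\sup_{s\le t}(|\hat r|+|\hat z|)$. Convexity of $X$ completes the proof. ∎

*Proof of Theorem 4.* Decreasing $p$ if necessary, we may assume it is rational. Compute $t_0$ with $C_1(1+t)^{1+2/N}\le(1+t)^p$ for $t\ge t_0$. Multiply the field (5) and $\rho$ by a small positive rational, so that the flow is $2$-Lipschitz up to time $t_0$. The slowed system admits $2(1+t)^pr$, and Lemma 8 still applies. ∎

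## 6 Discussions

Above four dimensions and in four, the two ingredients of [18] go as far as any simulation-based method can, when classes of systems are specified by their discrepancy bounds. Under $(\star)$, a bounded-time comparison followed by a reachability fixpoint decides every robust instance. When $(\star)$ fails, no procedure does. Only the annotation of the abstract model matters, and widening the gap does not move the threshold.

Theorem 4 also limits other proof methods. Any sound and computably enumerable family of certificates must miss some robust abstraction between polynomial systems with growth $2(1+t)^p$, for each $p>1$. Otherwise the words $w\ne1$ could be enumerated.

### 6.1 Future Research Directions

**Low dimensions.** Theorem 2 holds in all dimensions. We have not determined whether $(\star)$ is necessary when the abstract model has dimension at most three. The dimension $n_0$ in Theorem 4 is large, and we have not tried to reduce it.

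**Other disturbances.** Our lower bounds remain valid for any smaller class of disturbances. The termination proof uses disturbances that depend on time and on the initial state. We do not know whether robustness under autonomous perturbations alone gives the same threshold.

## Appendix A: Proof of Lemma 7

The proof combines known devices: a universal elementary formula, in the spirit of [3, 28]; Richardson's real encoding of Diophantine equations [25], with $\pi$ treated as an unknown [17]; conversion to polynomial form [12]; and stereographic compactification, as in [5].

**A universal formula.** For $e\in\{0,1\}^4$ and $1\le j\le4$, put $\varphi_{ej}=p_1\theta_j+e_jp_2$. Define
$$[\varphi]=\varphi-\arctan\frac{p_3^2\sin\varphi\cos\varphi}{1+p_3^2\cos^2\varphi},$$
$$H_p(\theta)=\sum_e\Big(\prod_j\cos^2\varphi_{ej}\Big)\cos\Big(p'_e\exp\sum_jp_{3+j}[\varphi_{ej}]\Big).$$
The parameters are $p_1,\dots,p_7$ and the sixteen $p'_e$. Always $|H_p|\le16$.

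These functions uniformly approximate any continuous target $\mathbb T\to[-1,1]$. Take $p_2=\pi/2$, so that the weights $\prod_j\cos^2\varphi_{ej}$ sum to $1$. Take $p_1$ so large that the target varies little on each cell
$$\{\theta\in\mathbb T:|\varphi_{ej}-\pi k_j|\le\pi/2\text{ for all }j\},\qquad k\in\mathbb Z^4.$$
Choose $p_4,\dots,p_7$ so that the numbers $n_k=\pi\sum_jp_{3+j}k_j$ are distinct integers for the finitely many $k$ that occur. The numbers $\exp n_k$ are linearly independent over $\mathbb Q$, because $\exp 1$ is transcendental. By Kronecker's theorem, for each $e$ some $p'_e$ makes every $\cos(p'_e\exp n_k)$ close to the target on the corresponding cell.

Finally, let $p_3\to\infty$. Then $[\varphi]$ tends to the nearest multiple of $\pi$, uniformly where $|\cos\varphi|$ is bounded away from zero. The remaining terms have small weight, which proves the claim.

**A Diophantine description of the parameters.** Use four copies of the formula, with parameters $a_i/(1+a_0^2)$ for $i\ge1$, to define $H(a;\theta)\in[-16,16]^4$. Put $\eta_0=\eta/1000$. Call an integer vector $a^*$ *good* if, for all $\theta\in\mathbb T$:

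- $\operatorname{dist}\big((\theta,\sin H(a^*;\theta)),E\big)<\eta/2$, with the sine taken coordinatewise;
- $|H(a;\theta)-H(a^*;\theta)|_\infty<\eta_0$ for all real $a$ with $|a-a^*|_\infty\le1/2$.

If $w=1$, good vectors exist: approximate the arcsine of the map from Lemma 6, and take $a_0^*$ large. Goodness is semi-decidable, since it consists of strict inequalities on compact sets. Let $a^*(w)$ be the first good vector found by a fixed search, if there is one.

The graph of $a^*$ is computably enumerable, and hence Diophantine [17]. So we can compute an integer polynomial $P_w$, in a fixed number of unknowns, whose integer zeros project exactly onto $\{a^*(w)\}$ whenever $a^*(w)$ is defined. From now on $a$ includes the auxiliary unknowns.

**A real encoding.** For a positive polynomial $B$, put
$$\mathcal R(a,\varpi)=4(\varpi-3)^2+4P_w(a)^2+B(a)^2\Big(\sin^2\varpi+\sum_i\sin^2(\varpi a_i)\Big).$$
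If $\mathcal R<1$, then $|P_w(a)|<1/2$ and $|\varpi-\pi|<2/B(a)$. Consequently $\operatorname{dist}(a_i,\mathbb Z)\le(1+|a_i|)/B(a)$.

Using a polynomial bound on $\nabla P_w$, choose $B=C(1+|a|^2)^k$ so large that rounding such an $a$ changes $P_w$ by less than $1/2$. Then $\mathcal R<1$ implies that $a$ rounds to a zero of $P_w$. Conversely, at an integer zero with $\varpi=\pi$, we have $\mathcal R<1/2$.

Substitute the functions $s\sin(s^{2j})$, $j=1,2,\dots$, for the unknowns $a_i$ and $\varpi$, and call the result $\mathcal R(s)$. This curve is dense. To see this, start at a large value $s=S$ and adjust the coordinates in order. The $j$th reaches its target after $s$ increases by $O(S^{1-2j})$, and this moves each earlier coordinate by $O(1/S)$.

**The search.** Starting from $s=\sigma=0$ and $\omega=0\in\mathbb R^4$, with $\theta$ constant, solve
$$\dot s=\mathcal R(s)-\tfrac12,\qquad \dot\sigma=\eta_0\,\frac{1-\sigma}{1+s^2},\qquad \dot\omega=\dot\sigma\,H(a(s);\theta).$$
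Suppose $w=1$. Since $\mathcal R(0)\ge36$, the variable $s$ increases toward the first zero of $\mathcal R-1/2$, which exists by density. Hence $\sigma$ increases to $1$.

At times when $\mathcal R\ge1$ we have $\dot s\ge1/2$, so the total increase of $\sigma$ during those times is at most $\pi\eta_0$. At all other times, $H(a(s);\theta)$ is within $\eta_0$ of $H(a^*(w);\theta)$. Therefore
$$|\omega-H(a^*(w);\theta)|_\infty\le\eta_0+32\pi\eta_0+16(1-\sigma).$$
Once $\sigma\ge1-\eta_0$, the right side is below $120\eta_0$. From then on $\operatorname{dist}((\theta,\sin\omega),E)<\eta$.

Let $q=(\sin\sigma/\varsigma)^{2k'}$, where $\varsigma$ is rational and $\sin(1-\eta_0)<\varsigma<\sin1$. For large $k'$, we have $q<1/2$ when $\sigma\le1-\eta_0$, and $q>5$ near $\sigma=1$.

**Polynomial form.** Put $z_{2+i}=(\cos\omega_i,\sin\omega_i)$ for $1\le i\le4$, and $z_7=(\cos\sigma,\sin\sigma)$. The right sides above are built from rational polynomials and the five functions $\sin$, $\cos$, $\exp$, $\arctan$ and $x\mapsto1/(1+x^2)$.

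Let $v$ consist of $s$, $\sigma$, and the values of all five functions at every argument that occurs. The length of $v$ is independent of $w$. By the chain rule, $\dot v$ and $\dot\omega$ are rational polynomials in $(\theta,v)$. Every argument vanishes at $s=0$, so $v(0)$ is rational and independent of $\theta$.

Let $z_8=(\bar z,z')$ be the inverse stereographic image of $v$, so that $v=\bar z/(1-z')$. Multiplying all the equations by a sufficiently high power of $1-z'$ gives a rational polynomial field $V$ tangent to the product of spheres. Along each solution, this factor is bounded above, and it is bounded away from zero on every finite interval of the original time. Each forward orbit is therefore traversed in full, and the lemma follows. ∎
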